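# Binary ICA with Unreliable OR Links or Linear Mixing: Matching Quasi-Polynomial Bounds for Identically Distributed Sources under Noisy Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary independent component analysis seeks the 0/1 matrix that mixes $n$ independent binary sources. We determine its worst-case cost when the sources share a known activity $p$ and there are at most $n^4$ observables. Mixing is either integer addition, or OR over links that each work with probability $w=1/(2n)$. For almost every $p$, an arbitrary mixing matrix can be recovered in time $n^{O(\log n)}$. For every $p\ne1/2$, time $n^{\Omega(\log n)}$ is necessary even to output a circuit that imitates the observations in total variation, provided that learning parity with some constant noise rate is hard for quasi-polynomial circuits. Polynomially many observations suffice for imitation, so this obstruction is computational. For OR mixtures with any $w$, we also give an exact identifiability criterion in terms of the fan-in.

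**Index Terms:** independent component analysis, noisy-OR networks, identifiability, distribution learning, parity with noise.

## I. Introduction

Binary independent component analysis (bICA) explains $m$ observed variables by $n$ hidden independent bits $y_1,\dots,y_n$ and a matrix $G\in\{0,1\}^{m\times n}$. Nguyen and Zheng [1] showed that OR mixtures are identifiable even with many more sources than observables. Their algorithm is exponential in $m$, and their links never fail. In their intended applications, wireless monitoring and medical diagnosis, an active source can go undetected. We ask what separation costs when links fail and $G$ is arbitrary.

Let every source be active with probability $p\in(0,1)$. In the **OR model**,

$$x_i=\bigvee_{j=1}^n (g_{ij}\wedge y_j\wedge z_{ij}),\qquad i=1,\dots,m. \tag{1}$$

The link states $z_{ij}$ are independent, equal 1 with probability $w\in(0,1]$, and are redrawn for each observation. Each $x_i$ is then flipped independently with probability $p_e<1/2$. In the **linear model**, $x=Gy$ over the integers. The parameters $p,w,p_e$ are known to any required precision. Columns may repeat, and $G$ is considered up to column order and zero columns.

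We study two tasks. *Recovery* asks for $G$. *Generation* [2] asks only for a circuit, of any form, that turns random bits into imitation observations. The *overlap* of two distributions is $1-d_{TV}$. A learner has overlap $\delta$ on a class if, for each member, its generator has expected overlap at least $\delta$ with the true distribution. Learners are randomized circuits, so their size bounds both time and the number of observations.

Our lower bound uses learning parity with noise (LPN). Fix $\eta\in(0,1/2)$ and draw a uniform secret $s\in\mathbb F_2^\lambda$. The problem is to distinguish samples $(u,\langle s,u\rangle+\xi)$, with $u$ uniform and $\xi\sim\mathrm{Ber}(\eta)$, from uniform samples. LPN is *polynomially hard* if there is no $C$ such that circuits of size $\lambda^C$ have advantage $\lambda^{-C}$ for all large $\lambda$. It is *quasi-polynomially hard* if the same holds with $\lambda^{C\log\lambda}$. The best known attacks take time $2^{O(\lambda/\log\lambda)}$ [17].

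**Theorem 1.** *Fix $p$ and $p_e$. Consider all matrices with at most $n$ columns and $m\le n^4$ rows, in the linear model or in the OR model with $w=1/(2n)$.*

*(a) For Lebesgue-almost every $p$ and all large $n$, $G$ can be recovered with probability $2/3$ in time $n^{O(\log n)}$.*

*(b) In the OR model, for every $p$, recovery requires $n^{\Omega(\log n)}$ observations.*

*(c) With unlimited time, $O(mn/\varepsilon^2)$ observations give a generator within distance $\varepsilon$, with probability $2/3$.*

*(d) Let $p\neq1/2$. If LPN is quasi-polynomially hard for some $\eta$, then no learner of size $T=n^{(\log_2 n)/1000}$ has overlap $1/T$ for all large $n$. If LPN is polynomially hard for some $\eta$, then no polynomial-size learner has inverse-polynomial overlap.*

Recovery yields a generator. Under the stronger assumption, both tasks therefore have complexity $n^{\Theta(\log n)}$ for almost every $p$.

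The paper makes three contributions. First, we characterize identifiability in the OR model for every $w$. Second, we give a recovery algorithm that assumes nothing about the pattern of links. Third, we prove the matching lower bound (d), which is the main result. It realizes an unforgeable authentication tag as a sum of identically distributed bits, in such a way that the integer sums reveal almost nothing beyond the tag.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $m,n,T$ | numbers of observables, sources and observations |
| $A_j$ | rows in which column $j$ has a one |
| $k$ | bound on the fan-in, the number of ones in a row |
| $N(S)$ | number of columns $j$ with $S\subseteq A_j$ |
| $p,w,p_e$ | activity, link reliability, flip rate |

Section II reviews earlier work. Section III treats identifiability, and Section IV gives the algorithm. Section V proves the lower bound and Theorem 1. Sections VI and VII discuss applications and open cases.

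## II. Related Work

In [1], links are perfect and activities may differ. Kearns et al. [2] introduced learning with a generator and learned OR gates of bounded fan-in. They also used pseudorandom functions to show that general circuits cannot be learned in this sense.

The closest work is by Kearns and Mansour [3], who study exactly (1) with $p_e=0$. For most $p$, they recover $G$ in time exponential in a polynomial of the fan-in. Our Theorem 3 makes the dependence quasi-polynomial when $1/w$ and $1/\min_iP(x_i=0)$ are polynomial in the fan-in. Theorem 1 shows that it cannot be made polynomial.

Other algorithms for noisy-OR networks allow unequal weights but need a known graph [4], a quartet condition [5], or random weights [6]. Lin and Xu [7] characterize identifiability of Boolean factor models without pure nodes. Under-determined linear ICA is tractable when suitable tensor powers of the columns are well conditioned [8].

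For generation, Chen, Li and Li [9] prove statistical-query lower bounds for ReLU generators. Risteski and Vuong [10] prove cryptographic hardness for Ising models. We know of no earlier hardness result for generation with a 0/1 matrix, one activity and one link reliability.

**Table II. Comparison**

| Work | Links | Structure | Result |
|---|---|---|---|
| [1] | perfect | arbitrary | exponential in $m$ |
| [3] | one reliability | arbitrary | exponential in the fan-in |
| [5], [6] | weighted | quartet or random | polynomial; approximate in [6] |
| Theorem 1 | $w=1/(2n)$, or linear | arbitrary | $n^{\Theta(\log n)}$ for a.e. $p$, under quasi-polynomial LPN |

We borrow several ideas. The product formula (2) is used in [3], [4], and the halving step of our algorithm is the partial identification method of [11]. Even and odd column sets are the basis of Naor and Shamir's visual secret sharing [12]. Our tags follow the design of the authentication codes in [13], [14]. Lemma 5 is a finite-difference expansion in the style of [15], and Lemma 6 is an elementary case of Blackwell's comparison of channels [16].

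## III. Properties of bICA with Unreliable Links

This section answers three questions about the OR model.

- **Counting:** what do silent observables reveal about $G$?
- **Identifiability:** when does the distribution determine $G$?
- **Signal strength:** how large is the relevant signal?

**Counting.** Here $x$ denotes the vector before flips. Put $\rho=1-w$, with $0^0=1$. Independence gives

$$P(x_S=0)=\prod_j\bigl(1-p+p\rho^{|S\cap A_j|}\bigr). \tag{2}$$

Define

$$d_r=\sum_{a=0}^r(-1)^{r-a}\binom ra\log(1-p+p\rho^a).$$

**Lemma 1.** *For nonempty $S$, we have $P(x_S=0)\ge\prod_{i\in S}P(x_i=0)$ and*

$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\log P(x_{S'}=0)=d_{|S|}\,N(S). \tag{3}$$

*Proof.* Jensen's inequality gives $1-p+p\rho^a\ge(1-p+p\rho)^a$ for integers $a\ge0$. This proves the first claim. In (3), a column with $S\subseteq A_j$ contributes $d_{|S|}$. If some $i\in S$ lies outside $A_j$, that column's terms cancel in pairs differing in $i$. ∎

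**Identifiability.** Let $r_k=\lfloor\log_2k\rfloor+2$ and $\Gamma=\min(1,|d_1|,\dots,|d_{r_k}|)$.

**Theorem 2.** *All matrices of fan-in at most $k$ are determined, within that class, by their distributions if and only if $\Gamma>0$. For each $r\le r_k$, two such matrices with $r$ rows and at most $2^{r-1}$ columns have distributions at distance at most $2^{r-1}|d_r|$.*

*Proof.* Take as columns the nonempty even subsets of $[r]$ for one matrix, and the odd subsets for the other. Both have fan-in at most $k$. Their counts $N(S)$ agree for nonempty $S\ne[r]$ and differ by one at $[r]$.

By (3), the probabilities $P(x_S=0)$ agree for $S\neq[r]$, and differ by at most $|d_r|$ at $[r]$. By inclusion–exclusion, each of the $2^r$ point masses differs by at most $|d_r|$. Flips cannot increase the distance. This proves the bound and the necessity of $\Gamma>0$. Sufficiency follows from Theorem 3 below. ∎

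**Signal strength.**

**Lemma 2.**

*(a) For each $w$ and $\varepsilon\in(0,1)$, we have $\Gamma\ge(\varepsilon w/6r_k^2)^{r_k}$ outside a set of $p$ of measure at most $\varepsilon$.*

*(b) If $p\le1/(7k)$, then $\Gamma\ge pw^{r_k}/2$.*

*(c) If $8rw\le1$, then $|d_r|\le2(8rw)^r$.*

*Proof.* (a) The derivative of $d_r$ in $p$ is $P(p)/\prod_{a=1}^r(1-p+p\rho^a)$. Here $P$ is a polynomial of degree at most $r-1$ with $P(0)=(-w)^r$, and the denominator lies in $(0,1]$.

Let $\zeta=\varepsilon/3r_k^2$. Remove the points within $\zeta$ of the real part of a root of $P$. For each root $z$ and each remaining $p$,

$$|1-p/z|\ge\frac{|z-p|}{|z-p|+1}\ge\frac\zeta2 .$$

So $|d_r'|\ge w^r(\zeta/2)^{r-1}$ on the at most $r$ remaining intervals. On each of them, $|d_r|<(w\zeta/2)^r$ holds on a set of length at most $\zeta$. The exceptional set for $r$ thus has measure at most $3r\zeta$. Sum over $r\le r_k$.

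(b) With $o=p/(1-p)$, we have $d_r=\sum_{l\ge1}(-1)^{l+1}o^l(\rho^l-1)^r/l$. The first term has modulus $ow^r$. Term $l$ has modulus at most $o^ll^{r-1}w^r\le ow^r(o2^{r-1})^{l-1}$. Since $o2^{r-1}\le1/3$, the terms with $l\ge2$ total at most $ow^r/2$.

(c) The number $d_r$ is the $r$-th difference at 0 of $g(z)=\log(1-p+pe^{-z})$, with step $-\log\rho\le2w$. On $|z|\le1/2$, $g$ is analytic and $|g|\le2$. Cauchy's estimate gives $|g^{(r)}|\le2\,r!\,4^r$ on $[0,1/4]$, and the claim follows. ∎

## IV. Inference of the Mixing Matrix

**A motivating example.** For $G=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, we have $N(\{1\})=2$ and $N(\{1,2\})=1$. So two sources reach row 1, and exactly one of them also reaches row 2. These counts are integers. Accurate estimates can be rounded, and errors then do not propagate from row to row.

**The algorithm.** For each row $i$, do the following.

1. Start a list with $N(\{i\})$ empty patterns, one for each column through $i$.
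2. Visit the other rows $i'$ in turn. Extend each pattern by its entry in row $i'$, as described below.
3. Output the completed columns whose first one lies in row $i$.

In step 2, let there be $a\le k$ distinct current patterns. While more than one pattern remains, choose a row on which they differ and keep the smaller nonempty part. This isolates one pattern by a conjunction of at most $\log_2a$ literals. Set that pattern aside and repeat. We obtain an ordering of the patterns and conjunctions $C_1,\dots,C_a$, where $C_j$ holds for pattern $j$ and fails for all later patterns.

Suppose $C_j$ requires ones on the rows $U$ and zeros on the rows $Z$. The number of columns through $i$ and $i'$ that satisfy $C_j$ is

$$\sum_{Z'\subseteq Z}(-1)^{|Z'|}N(\{i,i'\}\cup U\cup Z').$$

These $a$ numbers form a unit triangular system. Solving it gives the number of columns of each pattern that have a one in row $i'$. Only counts $N(S)$ with $|S|\le r_k$ are needed.

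**Theorem 3.** *In the OR model, suppose that the fan-in is at most $k$, that $\Gamma>0$, and that $P(x_i=0)\ge\alpha$ before flips for every $i$. Then $G$ can be recovered with probability $1-\delta$ from*

$$T=O\!\left(\Gamma^{-2}\Bigl(\frac{2}{\alpha(1-2p_e)}\Bigr)^{2r_k}\log\frac{2mk}{\delta}\right)$$

*observations, in time $T\cdot\mathrm{poly}(m,k)$.*

*Proof.* Let $\tilde x$ be the flipped observation. The product

$$\prod_{i\in S}\frac{\mathbf 1[\tilde x_i=0]-p_e}{1-2p_e}$$

has mean $P(x_S=0)$ and modulus at most $(1-2p_e)^{-r_k}$. Estimate its mean to within $\alpha^{r_k}\Gamma/2^{r_k+3}$. By Lemma 1, $P(x_S=0)\ge\alpha^{r_k}$, so the left side of (3) is obtained to within $\Gamma/4$. Dividing by $d_{|S|}$ and rounding gives $N(S)$ exactly.

An error-free run uses $O(m^2k^2)$ sets, which are determined by $G$. Hoeffding's inequality and a union bound over these sets finish the proof. ∎

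## V. The Generation Problem

**Theorem 4.** *Fix $p\ne1/2$, $p_e<1/2$ and $\eta\in(0,1/2)$. Let $\lambda$ be large, let $t$ be an integer with $2\le t\le\log_2\lambda$, and put*

$$Q=\lambda2^t,\qquad n=Q^{12},\qquad T=Q^{t/3}=n^{t/36}.$$

*Suppose a learner of size at most $T$ has overlap $1/T$ on either class of Theorem 1. Then LPN in dimension $\lambda$ has a distinguisher of size $n^{O(t)}$ and advantage $n^{-O(t)}$.*

Implied constants depend only on $p,p_e,\eta$. We first construct tags that cannot be forged. We then build a matrix whose observations reveal a tag and can be simulated from a slightly cleaner tag.

Fix the following constants.

- Let $\theta_0=1-2\eta$.
- Choose an even $a_1$ with $\theta_1:=(1-2p)^{a_1}\le\theta_0/2$. Note that $\theta_1>0$.
- Let $K=\lceil16/\theta_1^2\rceil$ and $\gamma_0=1/(3K)$.
- Choose $a_2$ with $\gamma_1:=(1-2p(1-p))^{a_2}\le\gamma_0$.

### A. Unforgeable tags

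A *key* consists of $h_i\in\mathbb F_2^\kappa$ and $s_i\in\mathbb F_2^\lambda$ for $i\in[\lambda]$. The $(\gamma,\theta)$-*channel* erases a bit with probability $1-\gamma$, and otherwise flips it with probability $(1-\theta)/2$.

To draw a $(\gamma,\theta)$-*tag*, choose $\varphi\in\mathbb F_2^\kappa$ and $u_1,\dots,u_\lambda\in\mathbb F_2^\lambda$ uniformly, and put

$$c_i=\langle h_i,\varphi\rangle+\langle s_i,u_i\rangle. \tag{4}$$

Pass each $c_i$ independently through the channel to get $v_i$. The tag is $(u_i,v_i)_{i\le\lambda}$.

**Lemma 3.** *Let $\kappa=\lceil2\log_2(20T/\delta)\rceil=o(\lambda)$, and let the key be uniform. A randomized circuit $\mathcal A$ receives $h$ and $T$ independent $(\gamma_0,\theta_0)$-tags. Suppose its output law, given these inputs, has expected overlap at least $\delta$ with the law of a $(\gamma_1,\theta_1)$-tag under the same key. Then LPN has a distinguisher of size $|\mathcal A|+2^{O(\kappa)}\mathrm{poly}(\lambda)$ and advantage $2^{-O(\kappa)}/\lambda$.*

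*Proof.* Put $\ell=K\kappa$ and $\lambda'=\lfloor\gamma_1\lambda/2\rfloor$. Draw a uniform $\ell$-subset $J\subseteq[\lambda]$, independently of everything else, and run $\mathcal A$. Let $F$ be the first $\lambda'$ unerased positions of its output $(u_i,v_i)_i$, and reject if there are fewer. Accept if the following three conditions hold.

1. In every training tag, the vectors $h_i$ at the unerased positions of $J$ are linearly independent.
2. $J\subseteq F$, and $u_i\ne0$ for all $i\in J$.
3. Some $\varphi$ satisfies $\sum_{i\in J}(-1)^{v_i+\langle s_i,u_i\rangle+\langle h_i,\varphi\rangle}\ge\theta_1\ell/2$.

Write $\pi=\binom{\lambda'}{\ell}/\binom\lambda\ell$. Then $\pi\ge(\gamma_1/3)^\ell=2^{-O(\kappa)}$.

*Genuine training tags.* The acceptance probability is $\pi$ times the acceptance probability when $J$ is instead a uniform $\ell$-subset of $F$. By maximal coupling, the output equals a fresh $(\gamma_1,\theta_1)$-tag with probability at least $\delta$. Given the key, this fresh tag is independent of the training tags.

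Apply the modified test to the fresh tag. Now $J$ is drawn from its erasure pattern, so $J$ is independent of the key, the training tags and the fresh flips. Condition 1 fails with probability at most

$$T\sum_{\emptyset\ne I\subseteq J}\gamma_0^{|I|}2^{-\kappa}\le Te^{\kappa/3}2^{-\kappa}\le T2^{-\kappa/2}\le\delta/20 .$$

The set $F$ is undefined, or some $u_i$ vanishes, with probability $e^{-\Omega(\lambda)}$. By Hoeffding's inequality, the fresh tag's own $\varphi$ violates condition 3 with probability at most $e^{-\theta_1^2\ell/8}\le e^{-2\kappa}$. So the original test accepts with probability at least $0.8\,\pi\delta$.

*Randomized training tags.* Replace every unerased training bit outside $J$ by a uniform bit. When condition 1 holds, the unerased bits inside $J$ are also uniform, because the tag's $\varphi$ masks them and appears nowhere else. Hence the acceptance probability equals that of the experiment in which all unerased training bits are uniform.

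In that experiment, the output and $h$ are independent of $(J,s)$. Condition 2 holds with probability at most $\pi$. Given it, the bits $\langle s_i,u_i\rangle$ for $i\in J$ are independent and uniform. Condition 3 then holds with probability at most $2^\kappa e^{-2\kappa}\le\delta/20$.

The two acceptance probabilities therefore differ by at least $\pi\delta/2$. For $i\notin J$, the test uses $s_i$ only through LPN samples in the training tags. A hybrid argument over these positions gives advantage at least $\pi\delta/(2\lambda)$. Condition 3 is checked by trying all $2^\kappa$ vectors. ∎

### B. The mixing matrix

Take $\delta=1/(2T)$ in Lemma 3, so that $\kappa=O(t\log Q)=O(\log^2\lambda)$. Each position $i\in[\lambda]$ gets a *block* of $t+1$ rows, together with $\lambda$ *counter rows* and $a_2$ *pair rows*.

Write $\chi(z)$ for the parity of the coordinate sum of $z\in\mathbb Z^{t+1}$. The lattice $\{z:\chi(z)=0\}$ has the 0/1 basis

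$$b_1=\mathbf e_2+\mathbf e_3,\qquad b_j=\mathbf e_1+\mathbf e_j\quad(2\le j\le t+1).$$

The coordinates of $z$ in this basis are $z_j$ for $j\ge4$, and three signed half-sums of the entries of $z$. Each has modulus at most $\|z\|_1$.

Given a key, $G$ has five kinds of sources.

1. **Key groups.** Each $(i,j)\in[\lambda]^2$ has $Q$ sources, all connected to counter row $(i,j)$. On block $i$, their columns run $\lambda$ times through the $2^t$ vectors $g\in\{0,1\}^{t+1}$ with $\chi(g)=s_{ij}$.
2. **Mask groups.** Each $f\in[\kappa]$ has $Q$ sources. They are connected to the first row of every block $i$ with $h_{if}=1$.
3. **Pairs.** Each pair row has two sources. Exactly one of them is also connected to the first row of the corresponding block.
4. **Noise.** Each block has $a_1$ sources connected only to its first row.
5. **Cover.** For each block and each $j$, there are $Q^{10}$ sources with column $b_j$ on that block.

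Since $\lambda(t+1)\le Q$, there are at most $n$ sources and at most $n$ rows. The first four kinds contribute a vector of $\ell_1$-norm at most $3Q^2$ to each block.

A tag can be read from $Gy$ as follows. Let $u_{ij}$ be the parity of counter $(i,j)$. Erase position $i$ if one of its pair rows shows 1. Otherwise, let $v_i$ be $\chi(\text{block } i)$ plus the number of its pair rows showing 2, modulo 2.

Let $\varphi_f$ be the parity of the number of active sources in mask group $f$. An unerased $v_i$ equals (4) plus the parity of the noise sources. The pair $(u,\varphi)$ is within $(\lambda^2+\kappa)|1-2p|^Q=e^{-\Omega(Q)}$ of uniform. So the reading is within $e^{-\Omega(Q)}$ of a $(\gamma_1,\theta_1)$-tag.

### C. Simulating observations

**Lemma 4.** *There is a randomized circuit of size $n^{O(t)}$ with the following property. For every key, given $h$ and a $(\gamma_0,\theta_0)$-tag, it outputs a vector with entries in $\{0,\dots,n\}$ whose law is within $Q^{-t}$ of that of $Gy$.*

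We need two auxiliary lemmas. For a multi-index $\nu$, write $\binom u\nu=\prod_j\binom{u_j}{\nu_j}$.

**Lemma 5.** *Let $U,U'$ be random vectors in $\mathbb Z_{\ge0}^D$ with $\ell_1$-norm at most $R\le M$. Let $B$ be independent of them, with independent $\mathrm{Bin}(M,p)$ coordinates. There is a constant $C_p$ such that, if $\zeta=C_pR/\sqrt M\le1/2$, then*

$$d_{TV}(U+B,U'+B)\le2\zeta^{t+1}+2^t\sum_{|\nu|\le t}\Bigl|E\binom U\nu-E\binom{U'}\nu\Bigr|.$$

*Proof.* Let $\beta$ be the law of $B$. Let $\Delta_j$ be the unit shift in coordinate $j$ minus the identity. The law of $u+B$ is the finite sum $\sum_\nu\binom u\nu\Delta^\nu\beta$.

For $|\nu|\le t$, use $\|\Delta^\nu\beta\|_1\le2^t$.

For $|\nu|=r$ with $t<r\le R$, write $\beta$ as a convolution containing $r$ product-binomial factors, each with $\lfloor M/r\rfloor$ trials. Apply one difference to each factor. By unimodality, the first difference of a binomial law has $\ell_1$-norm twice its largest mass. Hence $\|\Delta^\nu\beta\|_1\le(C\sqrt{r/M})^r$, with $C$ depending only on $p$.

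Also, $\sum_{|\nu|=r}\binom u\nu=\binom{\|u\|_1}r\le(eR/r)^r$. With $C_p=eC$, level $r$ contributes at most $\zeta^r$ in $\ell_1$-norm for each of $U$ and $U'$. Sum over $r>t$ and halve. ∎

**Lemma 6.** *Let $W_0,W_1$ be laws on a finite set. Put $\bar W=(W_0+W_1)/2$ and $\sigma=(W_0-W_1)/(W_0+W_1)$ on the support of $\bar W$. Suppose $|\sigma|\le\theta_0$ and $E_{\bar W}|\sigma|\le\gamma_0\theta_0$. Then $W_c$ can be sampled from the output of the $(\gamma_0,\theta_0)$-channel on $c$, without knowing $c$.*

*Proof.* Let $H=(W_0-W_1)/\theta_0$. Its positive and negative parts $H_+$ and $H_-$ have equal mass $\gamma'\le\gamma_0$, and $|H|/2\le\bar W$. Define probability laws by

$$L_?=\frac{\bar W-|H|/2}{1-\gamma'},\qquad L_0=\frac{H_++(\gamma_0-\gamma')L_?}{\gamma_0},\qquad L_1=\frac{H_-+(\gamma_0-\gamma')L_?}{\gamma_0}.$$

On channel output $v\in\{0,1,?\}$, sample from $L_v$. The resulting laws for $c=0$ and $c=1$ have average $\bar W$ and difference $\theta_0H=W_0-W_1$. They are therefore $W_0$ and $W_1$. ∎

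*Proof of Lemma 4.* Treat $(u,\varphi)$ as exactly uniform, and ignore the event that some $u_i=0$. This costs $e^{-\Omega(Q)}+\lambda2^{-\lambda}$ in total variation.

*Step 1: removing the secret.* Condition on $\varphi$ and on the counter values. This fixes $u$ and $c$. Let $Y$ be the contribution of the key and mask groups to the blocks.

Define a substitute $Y'$ as follows. Draw the mask sources afresh, without conditioning, and let $\varphi'$ be their parity vector. For each $i$, let $j^*$ be the first index with $u_{ij^*}=1$. Choose $s_i'\in\{0,\mathbf e_{j^*}\}$ so that

$$\langle h_i,\varphi'\rangle+\langle s_i',u_i\rangle=c_i .$$

Then draw the key groups with $s'$ in place of $s$, conditioned on the same counter values. Both $Y$ and $Y'$ have parity $c_i$ on block $i$.

We compare their moments of degree at most $t$. Given its counter, the active part of a key group is a uniform subset of known size. On any $t$ rows of a block, the even and odd column lists restrict to the same multiset. Thus, given the counters and the mask sources, these moments do not depend on the secret used. They are polynomials of degree at most $t$ in the mask variables, with nonnegative coefficients.

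Conditioning on $\varphi$ multiplies the expectation of each such monomial by $1+O(\kappa|1-2p|^{Q-t})$. The moments are at most $(3Q^2)^t$, and $t\le\log_2Q$. So those of $Y$ and $Y'$ differ by $e^{-\Omega(Q)}$.

In each block, subtract $c_i\mathbf e_1$, pass to the basis $(b_j)$, and add $4Q^2$ to every coordinate. This turns $Y,Y'$ into nonnegative integer vectors $U,U'$ of dimension at most $Q$ and norm at most $R=8Q^3$. In the same basis, the cover sources add independent $\mathrm{Bin}(Q^{10},p)$ coordinates.

The change of variables costs a factor $Q^{O(t)}$ in the moment errors. So the sum in Lemma 5 is $e^{-\Omega(Q)}$, while $\zeta\le1/Q$. Replacing $Y$ by $Y'$ therefore changes the observation by at most $2Q^{-t-1}+e^{-\Omega(Q)}$. The pairs and the noise are added independently and cannot increase this distance.

*Step 2: removing the clean bits.* The simulator knows $u$ and $h$. It draws the counter values, conditioned on having parities $u$, and draws the fresh mask sources. Given these, the positions of the substituted observation are independent. At position $i$, the pair rows $\omega$ and the block $z$ have a law $W_{c_i}$. Both $W_0$ and $W_1$ are known to the simulator. It remains to verify the hypotheses of Lemma 6.

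Call $z$ *typical* if all basis coordinates of $z-\chi(z)\mathbf e_1$ are within $Q^6$ of $pQ^{10}$. By Hoeffding's inequality, atypical blocks have mass $e^{-\Omega(Q^2)}$ under both laws.

Let $\beta$ be the law of the cover contribution to one block. Within $2Q^6$ of the mean, consecutive binomial masses have ratio $1+O(Q^{-4})$. Let $V$ be any possible non-cover contribution with $\chi(V)=\chi(z)$. The basis coordinates of $V-\chi(z)\mathbf e_1$ have total modulus at most $4Q^3$. For typical $z$, it follows that

$$\beta(z-V)=\beta\bigl(z-\chi(z)\mathbf e_1\bigr)\bigl(1+O(1/Q)\bigr).$$

Consequently, for $c\in\{0,1\}$ and typical $z$,

$$W_c(\omega,z)=P(\omega)\,\frac{1+(-1)^{c+\chi(z)}\theta(\omega)}2\,\beta\bigl(z-\chi(z)\mathbf e_1\bigr)\bigl(1+O(1/Q)\bigr).$$

Here $\theta(\omega)=0$ if some pair row shows 1, because either source of that pair is then equally likely to be the active one. Otherwise $\theta(\omega)=\pm\theta_1$, and this case has probability $\gamma_1$.

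Condition both laws on $z$ being typical. Then

$$|\sigma|\le\theta_1+O(1/Q)\le\theta_0,\qquad E_{\bar W}|\sigma|\le\gamma_1\theta_1+O(1/Q)\le\gamma_0\theta_0 .$$

By Lemma 6, position $i$ can be sampled from the tag symbol $v_i$.

The laws $W_0,W_1$ are tabulated by convolution and dynamic programming over $n^{O(t)}$ states. Arithmetic with $\lambda$ digits adds error $n^{O(t)}2^{-\lambda}$. Since $Q^t=2^{O(\log^2\lambda)}$, all the errors total less than $Q^{-t}$. ∎

### D. Proofs of the theorems

*Proof of Theorem 4.* First take the linear model. Given $h$ and $T$ training tags, apply Lemma 4 to each tag and run the learner. Draw once from its generator, and read a tag from the result as in Section V-B. Invalid outputs are mapped to a fixed string.

Simulation lowers the expected overlap by at most $TQ^{-t}=T^{-2}$. Applying the reading map, or averaging over the learner's coins, cannot lower overlap. The reading of a true observation is within $e^{-\Omega(Q)}$ of a $(\gamma_1,\theta_1)$-tag. The resulting overlap is therefore at least $1/(2T)$. Lemma 3 now applies, and $2^{O(\kappa)}=n^{O(t)}$.

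For the OR model, repeat each row of $G$ exactly $n^3$ times, so that $m\le n^4$. Given $y$, the observed bits are independent. A copy of a row with integer value $z$ shows zero with probability

$$p_e+(1-2p_e)(1-w)^z .$$

An OR observation can thus be sampled from $Gy$.

Conversely, for $0\le z\le n$ and $w=1/(2n)$, consecutive values of this probability differ by at least $(1-2p_e)/(4n)$. By Hoeffding's inequality, the frequencies among the copies determine $Gy$ except with probability $e^{-\Omega(n)}$. Insert these two conversions into the argument above. ∎

*Proof of Theorem 1.* (a) Take $k=n$ and $\alpha=1/2\le(1-w)^n$. Apply Lemma 2(a) with $\varepsilon=n^{-2}$. By the Borel–Cantelli lemma, almost every $p$ has $\Gamma\ge n^{-O(\log n)}$ for all large $n$. Now apply Theorem 3. A linear observation is first converted to an OR observation, by independently setting bit $i$ to zero with probability $(1-w)^{x_i}$.

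(b) Take $r=\lfloor\log_2n\rfloor+1$ in Theorem 2. By Lemma 2(c), two matrices in the class have distributions within $2n(4r/n)^r=n^{-\Omega(\log n)}$. Distinguishing them takes $n^{\Omega(\log n)}$ observations.

(c) Suppose a list of $M$ distributions contains the true one. Minimum-distance selection finds one within $\varepsilon$, with probability $2/3$, from $O(\varepsilon^{-2}\log M)$ samples [18]. Here $M\le2^{mn}$.

(d) Take $t=\lfloor\log_2\lambda\rfloor$ in Theorem 4. Then $n\le\lambda^{24}$, and $t/36\ge(\log_2n)/1000$ for large $\lambda$. The distinguisher has size and inverse advantage $\lambda^{O(\log\lambda)}$.

For a learner of size $n^C$ and overlap $n^{-C}$, take a constant $t\ge\max(2,36C)$ instead. The distinguisher then has polynomial size and inverse-polynomial advantage. ∎

## VI. Applications

**Monitoring with missed detections.** In the wireless setting of [1], suppose that users are equally active and that monitors share a fixed detection probability $w$ and a fixed flip rate. If $p\le1/(7k)$, we may take $\alpha=6/7$. Lemma 2(b) and Theorem 3 then recover any user–monitor graph of fan-in $k$ from $p^{-2}k^{O(1)}\log(2m/\delta)$ observations, in time polynomial in $m$, $k$ and $1/p$.

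**Generative models.** Theorem 1(d) places no restriction on the form of the generator. Under its assumptions, no efficiently trained model, including a neural network, can imitate every noisy-OR network or every integer mixture of binary sources. The same lower bound holds for any larger class that allows unequal activities or unequal link reliabilities.

## VII. Conclusion

With a common activity and weak links, binary ICA has complexity $n^{\Theta(\log n)}$ for almost every activity, assuming quasi-polynomial hardness of LPN. The same holds for linear mixing. Giving up the matrix and asking only for a generator makes the number of observations polynomial, but improves the worst-case time by at most a constant factor in the exponent.

Three cases remain open here. The hard instances repeat columns and, in the OR model, use links of reliability $1/(2n)$; they say nothing about perfect links. The generation lower bound excludes $p=1/2$, where the noise sources have no parity bias. Finally, the algorithm needs a common, known activity.
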